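\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\def\gS{{\mathcal S}}
\def\gA{{\mathcal A}}
\def\gP{{\mathcal P}}
\def\PB{{\mathbb P}}
\def\EB{{\mathbb E}}
\def\RB{{\mathbb R}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Short Proof of the Sample Complexity Bound for\\
Semi-Infinitely Constrained Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the sample complexity theorem of Zhang, Peng, Yang and Zhang for semi-infinitely constrained Markov decision processes (SICMDPs).
The theorem says that a modification of their optimistic algorithm SI-CRL needs $\widetilde O\big(|\gS|^2|\gA|^2/(\epsilon^2(1-\gamma)^3)\big)$ samples from a generative model.
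Our proof works with square roots of probabilities.
In these coordinates the confidence intervals have a width bound that does not depend on their centers, and the Cauchy--Schwarz inequality, applied to the flow equation, carries this bound from transition kernels to occupancy measures.
We use neither variances of value functions nor a reduction to models with two successor states.
The proof applies to SI-CRL without modification, has explicit constants, and saves a factor $|\gA|(\log|\gS|)^3$.
\end{abstract}

\section{Introduction}
A reinforcement learning agent often has to respect limits on safety or resources while it collects reward.
Finitely many such limits lead to a constrained Markov decision process (CMDP) \cite{altman}.
A limit that must hold at every point of a region leads to the semi-infinitely constrained Markov decision process (SICMDP) of Zhang, Peng, Yang and Zhang \cite{zpyz22,zpyz23}.

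Their main statistical result concerns the model-based algorithm SI-CRL.
Theorem~5 of \cite{zpyz23} states that, given exact planning and
\begin{equation}\label{eq:old}
n=O\left(\frac{|\gS|^2|\gA|^2(\log|\gS|)^3\log(8|\gS|^4|\gA|^3/\delta)}{\epsilon^2(1-\gamma)^3}\right)
\end{equation}
samples from a generative model, a modification of SI-CRL returns with probability $1-\delta$ a policy that loses at most $\epsilon$ in reward and violates no constraint by more than $\epsilon$.

The difficulty is the power $(1-\gamma)^{-3}$, since the ordinary simulation lemma gives only $(1-\gamma)^{-4}$.
The proof in \cite{zpyz23} first assumes that each state-action pair has two successors.
It bounds the one-step error by a local variance of the value function, compares the local variances of two models, and sums them with a total variance bound.
This takes six lemmas (B.2--B.7 there) and three more imported from \cite{aky}.
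The assumption is then removed by replacing every transition with a binary tree, which is the modification mentioned above.

We replace all of these steps with two elementary observations about the Hellinger distance.
First, the confidence set of SI-CRL has small Hellinger diameter.
Second, if two kernels are within distance $\beta$ in every row, then the occupancy measures of any policy under them are within distance $\beta/\sqrt{1-\gamma}$.
A value is $(1-\gamma)^{-1}$ times an average under the occupancy measure, so the power $(1-\gamma)^{-3/2}$ in the error appears at once.
We obtain that
\begin{equation}\label{eq:new}
n\ge\frac{32\,|\gS|^2|\gA|\log(8|\gS|^2|\gA|/\delta)}{\epsilon^2(1-\gamma)^3}
\end{equation}
samples suffice for SI-CRL itself (Theorem~\ref{thm:main}).
The only results that the proof quotes are the textbook tail bounds for a binomial variable.

The same argument gives the two companion bounds, for models with two successors and for data drawn from a fixed distribution (Theorems~4 and~6 of \cite{zpyz23}).
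Each of these has a hypothesis that is implicit in its original proof. We state both hypotheses and show that they cannot simply be dropped.
The iteration bounds in \cite{zpyz23} and the analysis of its second algorithm, SI-CPO, are separate results that we do not treat.

\section{Related work}
Planning over a confidence set was applied to CMDPs by Efroni et al.\ \cite{efroni} and HasanzadeZonuzy et al.\ \cite{hbks,hks}.
For horizon $H$ and finitely many constraints, \cite{hbks} obtained $\widetilde O(|\gS|^2|\gA|H^3/\epsilon^2)$ samples when $\epsilon<\frac29\sqrt{H/|\gS|}$, and \cite{hks} treats the discounted case.
The proof in \cite{hbks} needs no tree, but it still compares local variances across models.
Vaswani et al.\ \cite{vys} reached the order $|\gS||\gA|$ for a single constraint.
Wang \cite{wang} obtained the order of \eqref{eq:new}, up to logarithms, for unconstrained planning with all rewards at once.
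We therefore claim novelty for the proof rather than for the order $|\gS|^2|\gA|$.
The variance method for the cubic dependence on the horizon goes back to Azar et al.\ \cite{amk} and Lattimore and Hutter \cite{lh}, was streamlined by Agarwal et al.\ \cite{aky}, and is still used in recent work \cite{lu,wang}.

Our tools also have a history.
The square root is the classical variance-stabilizing transformation for counts \cite{anscombe}.
Hellinger distances between trajectory laws were used in reinforcement learning by Foster et al.\ \cite{fkqr,fbm}.
In a study of adversarial episodic MDPs, M.~Zhang \cite{mzhang} measures a Bernstein confidence set in Hellinger distance and bounds the squared distance between trajectory laws by a sum over steps.
Lemma~\ref{lem:sim} below is a discounted form of this subadditivity.
Its proof is closest to Lemma~A.1 of Moulin and Neu \cite{mn}, who use the flow equation to bound the relative entropy between the occupancy measures of two policies under one kernel.
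We compare two kernels under one policy, and we use the Hellinger distance because the kernels may have different supports.
Lobel and Parr \cite{lp} sharpen the $\ell_1$ simulation lemma by tracking the overlap $\sum\min(p,p')$, where we track $\sum\sqrt{pp'}$.
Our contribution is to show that these ideas make the whole variance analysis of SI-CRL unnecessary.

\section{The SICMDP Model}
An SICMDP has finite state and action sets $\gS$ and $\gA$, a transition kernel $P$, an initial distribution $\mu$, a discount factor $\gamma\in(0,1)$ and a reward $r\colon\gS\times\gA\to[0,1]$.
For each $y$ in an index set $Y$ it also has a cost $c_y\colon\gS\times\gA\to[0,1]$ and a threshold $u_y\in\RB$.
Only $P$ is unknown.
For a stationary policy $\pi$ and $f\colon\gS\times\gA\to[0,1]$, write
$V_f^{\pi,P}=\EB\sum_{t\ge0}\gamma^tf(s_t,a_t)$, where $s_0\sim\mu$.
The task is
\begin{equation}\label{eq:M}\tag{M}
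\max_\pi\ V_r^{\pi,P}\quad\text{s.t.}\quad V_{c_y}^{\pi,P}\le u_y\ \text{ for all }y\in Y.
\end{equation}

The occupancy measure $q(s,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\PB(s_t=s,a_t=a)$ is a probability distribution.
With $q(s)=\sum_aq(s,a)$, it satisfies $q(s,a)=q(s)\pi(a|s)$ and
\begin{equation}\label{eq:value}
V_f^{\pi,P}=\frac1{1-\gamma}\sum_{s,a}q(s,a)f(s,a).
\end{equation}
Separating the term $t=0$ gives the flow equation
\begin{equation}\label{eq:flow}
q(s')=(1-\gamma)\mu(s')+\gamma\sum_{s,a}q(s,a)P(s'|s,a).
\end{equation}
As in \cite{zpyz23}, the following assumption is in force throughout.

\begin{assumption}\label{as:feasible}
Problem \eqref{eq:M} has an optimal solution $\pi^*$.
\end{assumption}

\section{The SI-CRL Algorithm}\label{sec:alg}
The input is a dataset $\{(s_i,a_i,s_i')\}_{i=1}^n$.
Conditionally on all the pairs $(s_i,a_i)$, the states $s_i'\sim P(\cdot|s_i,a_i)$ are independent.
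Let $n(s,a)$ be the number of samples at $(s,a)$, and let $\widehat P(\cdot|s,a)$ be the empirical distribution of their next states.
For a target failure probability $\delta\in(0,1)$, put
\[
\delta_0=\frac{\delta}{2|\gS|^2|\gA|},\qquad
L=\log\frac4{\delta_0}=\log\frac{8|\gS|^2|\gA|}{\delta},\qquad
\kappa(s,a)=\frac{L}{n(s,a)}.
\]
The confidence set $\gP$ consists of the kernels $P'$ that satisfy, for all $(s,a,s')$ with $n(s,a)\ge1$,
\begin{equation}\label{eq:box}
|P'(s'|s,a)-\hat p|\le
\min\left\{\sqrt{2\hat p(1-\hat p)\kappa}+4\kappa,\ \sqrt{\frac{\log(2/\delta_0)}{2n(s,a)}}\right\},
\end{equation}
where $\hat p=\widehat P(s'|s,a)$ and $\kappa=\kappa(s,a)$.\footnote{The definition in \cite{zpyz23} prints $n(s,a,s')$ in the denominators. Its proofs (Appendix~A and Lemma~B.4 there) use the number of samples at $(s,a)$, and so do we.}
SI-CRL solves
\begin{equation}\label{eq:opt}
\max_{P'\in\gP,\ \pi}\ V_r^{\pi,P'}\quad\text{s.t.}\quad V_{c_y}^{\pi,P'}\le u_y\ \text{ for all }y\in Y,
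\end{equation}
and returns the policy of a maximizer $(\widetilde P,\tilde\pi)$.
Like the sample complexity theorems of \cite{zpyz23}, ours assume that \eqref{eq:opt} is solved exactly.
We begin with the counterpart of their Theorem~1.

\begin{theorem}\label{thm:cover}
With probability at least $1-3\delta/4$ we have $P\in\gP$.
In that case $(P,\pi^*)$ is feasible for Problem \eqref{eq:opt}, and a maximizer exists.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:alg}.
\end{proof}

\section{Theoretical Analysis}\label{sec:theory}

\subsection{Preliminaries}
\begin{definition}
A policy $\pi$ has \emph{error at most $\epsilon$} if
\[
V_r^{\pi^*,P}-V_r^{\pi,P}\le\epsilon
\qquad\text{and}\qquad
V_{c_y}^{\pi,P}-u_y\le\epsilon\ \text{ for all }y\in Y.
\]
An algorithm is \emph{$(\epsilon,\delta)$-optimal} if its output has error at most $\epsilon$ with probability at least $1-\delta$.
\end{definition}

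Every policy has error at most $1/(1-\gamma)$, so we take $0<\epsilon\le1/(1-\gamma)$.
The data come from a \emph{generative model} if $n(s,a)=n/(|\gS||\gA|)$ for every pair.
They come from a \emph{probability measure} $\nu$ if the pairs $(s_i,a_i)$ are i.i.d.\ with law $\nu$.

The Hellinger distance between probability vectors $p$ and $p'$ is $h(p,p')=\|\sqrt p-\sqrt{p'}\|_2$.
Expanding the square gives
\begin{equation}\label{eq:affinity}
\sum_i\sqrt{p_ip_i'}=1-\tfrac12h(p,p')^2.
\end{equation}

\subsection{Sample Complexity of SI-CRL}
The analysis rests on two deterministic lemmas.

\begin{lemma}\label{lem:root}
If $P'\in\gP$ and $n(s,a)\ge1$, then for every $s'$,
\[
\Big|\sqrt{P'(s'|s,a)}-\sqrt{\widehat P(s'|s,a)}\Big|\le\sqrt{8\kappa(s,a)}.
\]
\end{lemma}

\begin{lemma}\label{lem:sim}
Let $P$ and $P'$ be kernels with $h\big(P(\cdot|s,a),P'(\cdot|s,a)\big)\le\beta$ for all $(s,a)$.
Then for every stationary policy $\pi$ and every $f\colon\gS\times\gA\to[0,1]$,
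\[
\big|V_f^{\pi,P}-V_f^{\pi,P'}\big|\le\frac{\beta}{(1-\gamma)^{3/2}}.
\]
\end{lemma}
\begin{proof}[Proofs of Lemmas~\ref{lem:root} and~\ref{lem:sim}]
See Appendix~\ref{app:theory}.
\end{proof}

To treat sparse and general models together, we keep track of the number of successors.

\begin{assumption}\label{as:k}
Each row $P(\cdot|s,a)$ is supported on a known set of at most $k$ states, and Problem \eqref{eq:opt} is restricted to kernels supported on these sets.
\end{assumption}

For $k=|\gS|$ this assumes nothing and leaves the algorithm unchanged.
Theorem~\ref{thm:cover} holds for every $k$, since the restriction is a closed condition that $P$ satisfies.

\begin{lemma}\label{lem:error}
Suppose Assumption~\ref{as:k} holds, $P\in\gP$, and $n(s,a)\ge n_0>0$ for all $(s,a)$.
Then $\tilde\pi$ has error at most
\[
\Delta=\sqrt{\frac{32\,kL}{n_0(1-\gamma)^3}}.
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:theory}.
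\end{proof}

\begin{theorem}[Two successors]\label{thm:two}
Suppose Assumption~\ref{as:k} holds with $k=2$ and the data come from a generative model.
Then SI-CRL is $(\epsilon,\delta)$-optimal whenever
$n\ge\frac{64|\gS||\gA|\log(8|\gS|^2|\gA|/\delta)}{\epsilon^2(1-\gamma)^3}$.
\end{theorem}

\begin{theorem}[Main theorem]\label{thm:main}
Suppose the data come from a generative model, with no restriction on $P$.
Then SI-CRL is $(\epsilon,\delta)$-optimal whenever
\[
n\ge\frac{32\,|\gS|^2|\gA|\log(8|\gS|^2|\gA|/\delta)}{\epsilon^2(1-\gamma)^3}.
\]
\end{theorem}
\begin{proof}[Proofs of Theorems~\ref{thm:two} and~\ref{thm:main}]
On the event of Theorem~\ref{thm:cover}, apply Lemma~\ref{lem:error} with $n_0=n/(|\gS||\gA|)$ and with $k=2$ or $k=|\gS|$, respectively.
The condition on $n$ says that $\Delta\le\epsilon$.
\end{proof}

For $k=2$, Lemma~\ref{lem:error} gives the error $8\sqrt{L/(n_0(1-\gamma)^3)}$ for every $n_0$.
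Lemma~5.1 of \cite{zpyz23} has the constants $24$ for the reward and $12$ for the constraints, and it requires a lower bound on $n_0$ to absorb lower-order terms.
No such terms arise here, because Lemma~\ref{lem:root} merges the two parts of the Bernstein radius before the horizon enters.

\begin{remark}
Lemma~\ref{lem:sim} holds for all $\pi$ and $f$ simultaneously.
Hence the dependence of $\tilde\pi$ on the data is harmless, and neither compactness of $Y$ nor continuity in $y$ is needed.
\end{remark}

\begin{remark}\label{rem:support}
Theorem~4 of \cite{zpyz23} does not say that the two successors are known.
However, Lemmas~B.2 and~B.5 in its proof take $\widetilde P$ to be supported on the same two states as $P$, which is what Assumption~\ref{as:k} provides.
Appendix~\ref{app:support} shows that the two-successor bound is false if \eqref{eq:opt} is left unrestricted, and that one extra linear constraint per row restores it when the successors are unknown.
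This point does not affect Theorem~\ref{thm:main}.
\end{remark}

We turn to data drawn from a probability measure.

\begin{theorem}\label{thm:measure}
Suppose the data come from a probability measure $\nu$ with $\nu_{\min}=\min_{s,a}\nu(s,a)>0$.
Then SI-CRL is $(\epsilon,\delta)$-optimal whenever
\[
n\ge\frac{64\,|\gS|\log(8|\gS|^2|\gA|/\delta)}{\nu_{\min}\,\epsilon^2(1-\gamma)^3}.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:theory}.
\end{proof}

\begin{remark}
This saves a factor $|\gA|(\log|\gS|)^3$ over Theorem~6 of \cite{zpyz23}.
There $\nu_{\min}$ is a minimum over the support of $\nu$, but the proof uses $\nu(s,a)\ge\nu_{\min}$ for every pair.
No algorithm can handle arbitrary supports.
Indeed, let the two actions at the initial state lead to absorbing states with rewards $0$ and $1$.
If neither action is ever sampled, the data do not reveal which is which.
\end{remark}

\section{Conclusion}
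We have derived the sample complexity of SI-CRL from a scalar inequality and the flow equation.
The cubic dependence on the horizon has a direct explanation: the squared Hellinger distance grows by a factor of at most $(1-\gamma)^{-1}$ from kernels to occupancy measures, and the squared scale of the values contributes $(1-\gamma)^{-2}$.

\appendix

\section{Omitted Proofs in Section~\ref{sec:alg}}\label{app:alg}

\begin{proof}[Proof of Theorem~\ref{thm:cover}]
Condition on the pairs $(s_i,a_i)$ and fix $(s,a,s')$ with $n(s,a)\ge1$.
Let $p=P(s'|s,a)$ and $x=|p-\hat p|$.
By Bernstein's inequality (Lemma~\ref{lem:tails}), with probability at least $1-2e^{-L}=1-\delta_0/2$,
\[
x^2\le2p(1-p)\kappa+\tfrac23\kappa x\le2\hat p(1-\hat p)\kappa+\tfrac83\kappa x.
\]
The second step holds because $p\mapsto p(1-p)$ is $1$-Lipschitz on $[0,1]$.
Solving the quadratic inequality gives $x\le\sqrt{2\hat p(1-\hat p)\kappa}+\frac83\kappa$, which implies the first bound in \eqref{eq:box}.
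By Hoeffding's inequality, the second bound fails with probability at most $\delta_0$.
A union bound gives $\PB(P\notin\gP)\le\frac32|\gS|^2|\gA|\delta_0=3\delta/4$.

If $P\in\gP$, then $(P,\pi^*)$ is feasible by Assumption~\ref{as:feasible}.
Values are continuous in $(P',\pi)$, so the feasible set is compact and the maximum is attained.
\end{proof}

\section{Omitted Proofs in Section~\ref{sec:theory}}\label{app:theory}

\begin{proof}[Proof of Lemma~\ref{lem:root}]
Let $p=P'(s'|s,a)$ and $x=|\sqrt p-\sqrt{\hat p}|$, and suppose $x>\sqrt{8\kappa}$.
The sum $\sqrt p+\sqrt{\hat p}$ is at least $\sqrt{\hat p}$ and at least $x$.
So \eqref{eq:box} gives the contradiction
\[
x=\frac{|p-\hat p|}{\sqrt p+\sqrt{\hat p}}
\le\frac{\sqrt{2\hat p\kappa}+4\kappa}{\sqrt p+\sqrt{\hat p}}
\le\sqrt{2\kappa}+\frac{4\kappa}{x}<\sqrt{8\kappa}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sim}]
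Let $q$ and $q'$ be the occupancy measures of $\pi$ under $P$ and $P'$.
Since the policy is the same in both,
\[
B:=\sum_{s,a}\sqrt{q(s,a)q'(s,a)}=\sum_s\sqrt{q(s)q'(s)}.
\]
Apply the Cauchy--Schwarz inequality, in the form $\sqrt{(\sum_ix_i)(\sum_ix_i')}\ge\sum_i\sqrt{x_ix_i'}$, to the flow equations \eqref{eq:flow} of $q$ and $q'$:
\[
\sqrt{q(s')q'(s')}\ge(1-\gamma)\mu(s')+\gamma\sum_{s,a}\sqrt{q(s,a)q'(s,a)}\,\sqrt{P(s'|s,a)P'(s'|s,a)}.
\]
Summing over $s'$ and using \eqref{eq:affinity} gives $B\ge1-\gamma+\gamma B(1-\beta^2/2)$.
Rearranging and using $B\le1$, we get
\[
h(q,q')^2=2(1-B)\le\frac{\gamma B\beta^2}{1-\gamma}\le\frac{\beta^2}{1-\gamma}.
\]
Finally, $q$ and $q'$ both have mass one and $|f-\frac12|\le\frac12$.
By Cauchy--Schwarz again,
\[
|\langle q-q',f\rangle|=|\langle q-q',f-\tfrac12\rangle|
\le\tfrac12\,\|\sqrt q-\sqrt{q'}\|_2\,\|\sqrt q+\sqrt{q'}\|_2\le h(q,q').
\]
Divide by $1-\gamma$ and use \eqref{eq:value}.
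\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:error}]
Both $P$ and $\widetilde P$ lie in $\gP$.
By Lemma~\ref{lem:root}, their square roots differ by at most $2\sqrt{8L/n_0}$ in each entry.
They differ in at most $k$ entries of each row, so Lemma~\ref{lem:sim} applies with $\beta=\sqrt{32kL/n_0}$.
Thus $|V_f^{\tilde\pi,P}-V_f^{\tilde\pi,\widetilde P}|\le\Delta$ for $f=r$ and for every $f=c_y$.
In Problem \eqref{eq:opt} the pair $(P,\pi^*)$ is feasible and $(\widetilde P,\tilde\pi)$ is optimal, so
\[
V_r^{\pi^*,P}\le V_r^{\tilde\pi,\widetilde P}\le V_r^{\tilde\pi,P}+\Delta,
\qquad
V_{c_y}^{\tilde\pi,P}\le V_{c_y}^{\tilde\pi,\widetilde P}+\Delta\le u_y+\Delta.\qedhere
\]
\end{proof}

This completes the proof of the main theorem.

\begin{proof}[Proof of Theorem~\ref{thm:measure}]
Put $n_0=n\nu_{\min}/2$.
Since $\epsilon\le1/(1-\gamma)$, the hypothesis gives $n\nu_{\min}\ge64L$.
Each $n(s,a)$ is binomial with mean at least $2n_0$.
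By Chernoff's inequality, the probability that some $n(s,a)$ is below $n_0$ is at most
$|\gS||\gA|e^{-n\nu_{\min}/8}\le|\gS||\gA|e^{-L}\le\delta/8$.
Together with Theorem~\ref{thm:cover}, this shows that Lemma~\ref{lem:error} applies with $k=|\gS|$ with probability at least $1-\delta$.
The condition on $n$ says that $\Delta\le\epsilon$.
\end{proof}

\section{Auxiliary Lemmas}

\begin{lemma}[Binomial tails]\label{lem:tails}
Let $\hat p$ be the mean of $m$ independent Bernoulli variables with parameter $p$, and let $t>0$. Then
\begin{align*}
\PB(|\hat p-p|\ge t)&\le2\exp\Big(-\frac{mt^2}{2p(1-p)+2t/3}\Big)&&\text{(Bernstein)},\\
\PB(|\hat p-p|\ge t)&\le2\exp(-2mt^2)&&\text{(Hoeffding)},\\
\PB(\hat p\le p/2)&\le\exp(-mp/8)&&\text{(Chernoff)}.
\end{align*}
\end{lemma}
\begin{proof}
See \cite[Chapter~2]{blm} for the first two bounds and \cite[Theorem~4.5]{mu} for the third.
\end{proof}

\section{Sparse Models with Unknown Successors}\label{app:support}
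This appendix proves the two claims of Remark~\ref{rem:support}. None of the theorems above depends on it.

\subsection{One extra constraint per row suffices}
Suppose each row of $P$ has at most $k$ nonzero entries, in unknown positions.
Let $O(s,a)$ be the support of $\widehat P(\cdot|s,a)$.
In place of Assumption~\ref{as:k}, add to \eqref{eq:opt} the linear constraints
\[
\sum_{s'\notin O(s,a)}P'(s'|s,a)\le4\kappa(s,a)\big(k-|O(s,a)|\big).
\]
If $P\in\gP$, then $P$ satisfies them: a row has at most $k-|O|$ unobserved successors, and by \eqref{eq:box} each has probability at most $4\kappa$.
By Lemma~\ref{lem:root}, every $P'\in\gP$ that satisfies them has
\[
h\big(P'(\cdot|s,a),\widehat P(\cdot|s,a)\big)^2\le8\kappa|O|+4\kappa(k-|O|)\le8k\kappa.
\]
The triangle inequality now gives the same $\beta$ as in the proof of Lemma~\ref{lem:error}.
Hence that lemma and Theorem~\ref{thm:two} hold with the same constants.

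\subsection{Some restriction is necessary}
Fix $C>0$ and $\delta\in(0,1)$, and let $H=1/(1-\gamma)$ be a large integer.
We construct a model with two successors on which unrestricted SI-CRL, given $n_0=\lceil CLH^3\rceil$ samples per pair, loses more than $1$ in reward with probability tending to one as $H\to\infty$.
For this sample size, $\kappa\sim1/(CH^3)$.

All costs and thresholds are zero.
There are two actions, which differ only at the initial state $o$.
Action~1 leads to an absorbing state $g$ with reward $2/H$.
Action~2 leads to a state $x_1$, and from $x_1$ or $x_2$ the next state is uniform on $\{x_1,x_2\}$.
The reward is zero at $o$, $x_1$ and $x_2$.
There are also $H^2$ unreachable absorbing states with reward $1$.
The true values of the two actions at $o$ are $2\gamma$ and $0$.

Under any kernel in $\gP$, a trajectory that starts with action~1 leaves the path $o,g,g,\dots$ with probability at most $4\kappa$ per step.
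For large $H$, the value of action~1 is therefore at most $2+\sum_t4\kappa t\gamma^t\le2+4\kappa H^2<3$.

With probability tending to one, $\widehat P(x_1|x_i,a)\in[\frac14,\frac34]$ for all four pairs $(x_i,a)$.
Both radii in \eqref{eq:box} are then at least $\lambda=\sqrt\kappa/2$ at these entries, since $\log(2/\delta_0)\ge L/2$.
In each of these four rows of $\widehat P$, take mass $\lambda$ from $x_1$ and spread it evenly over the unreachable states.
For large $H$ we have $\lambda\le\frac14$ and $\lambda/H^2\le4\kappa$, so the resulting kernel lies in $\gP$.
Under it, action~2 has value
\[
\frac{\gamma^2\lambda H}{1-\gamma+\gamma\lambda}\sim\lambda H^2\longrightarrow\infty.
\]
So the optimal value of \eqref{eq:opt} exceeds $3$.
The constraints are vacuous, so $\tilde\pi$ is optimal from $o$ in the unconstrained model $\widetilde P$, and it gives action~1 probability zero at $o$.
Its true loss is $2\gamma>1$.

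\end{document}
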